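\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{appendix}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\Mov}{Mov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Charging Regret to the Optimal Switching Bill:\\ Convex Function Chasing and Forecast-Free Relax-and-Round Unit Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grid operators solve unit commitment (\textbf{UC}) problems without knowing the order in which future loads will arrive. We bound the value of that knowledge in terms of the switching bill, the amount that a clairvoyant optimal schedule spends on turning generators on and off.

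Our main theorem concerns convex function chasing over $T$ periods. In any $d$-dimensional normed space, an online policy can match the offline optimum up to $O(d)$ times the \emph{movement cost} of that optimum. In the $\ell_1$ norm the factor is $O(\min\{d,\sqrt{d\log 2T}\})$. Earlier bounds for general convex functions in dimension $d$ multiply the entire optimal cost.

We apply this to UC with convex costs and spillable surplus, without ramp limits, start-up delays or restrictions on restarts. For a fleet that splits into $d$ priority lists, such as one with $d$ generator types, we obtain a relax-and-round policy that uses no forecast. Its expected excess cost is at most the $\ell_1$ factor times the sum of the switching bill and a rounding term that does not grow when the fleet is replicated. For $T$ polynomial in $d$, this is tight up to a logarithmic factor. On a single bus with $d$ types and quadratic costs, a policy that knows the exact load-duration curve can be forced to lose $\Omega(\sqrt{d/\log d})$ switching bills.
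\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Data centers and inverter-based resources make the net load of a power system hard to predict from one market interval to the next. An operator may know which load levels tomorrow will bring and still know little about their order. The order matters to UC because generators are expensive to start and stop.

Regev et al.~\cite{regev} propose a relax-and-round method that represents the upcoming load by a few points of its distribution. They argue from simulations that such information is enough, and that an explicit load profile would save little. Their accuracy theorem concerns one period, with the forward-looking term switched off. Multi-period duality gap bounds~\cite{bertsekas,dubois} assume that the whole profile is known. Neither kind of result says what is lost over time by not knowing the profile.

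Competitive analysis does address this loss. Lu et al.~\cite{lu} obtain a constant competitive ratio for identical generators. Albers and Quedenfeld~\cite{aq} obtain the ratio $2d+1$ for $d$ types with convex costs, in the equivalent language of servers. The continuous problem is convex function chasing, which goes back to Friedman and Linial~\cite{fl}. After the first finite ratio for chasing convex bodies~\cite{blls}, Argue et al.~\cite{aggt} and Sellke~\cite{sellke} obtained ratios linear in the dimension, and $O(\sqrt{d\log T})$ in Euclidean space. Sellke's ratio for functions is $d+1$ in every norm.

All of these ratios multiply the total cost, including fuel. They therefore cannot show that the loss is small, even when switching is a tiny share of the total. The refined guarantees of Bansal and Coester~\cite{bc}, for separable costs on a simplex, still bound the online movement by a multiple of the total offline cost. Dynamic regret bounds~\cite{cgw} are additive, but grow like $\sqrt{MT}$ against a schedule with movement $M$.

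We ask for a loss proportional to the switching bill alone. In one dimension, a bound of this form follows from the analysis of lazy capacity provisioning by Lin et al.~\cite{lin}, which relies on the order of the real line. We know of no such bound for general convex functions in higher dimensions.

This paper establishes three results:
\begin{itemize}
\item Convex functions can be chased at the optimal cost plus $O(d)$ times the movement of the optimum, in any norm on $\R^d$. For $\ell_1$, the factor $O(\sqrt{d\log 2T})$ also holds. Each period requires one convex program with polynomially many variables (\cref{thm:chase}).
\item The same guarantee holds for integer UC with $d$ priority lists, up to a rounding term. Convex network constraints and minimum run times are allowed, with the cost of a minimum run counted in the bill (\cref{thm:uc}).
\item For $T$ polynomial in $d$, the exact load-duration curve improves the worst-case factor by at most $O(\log d)$. This holds already on one bus with quadratic costs (\cref{thm:lower}).
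\end{itemize}
The results have the following restrictions:
\begin{itemize}
\item Units can start in the period in which they are needed, and surplus power can be spilled. The ramp limits, daily start limits and downward reserve of~\cite{regev} are not covered, nor are minimum down times.
\item The rounding term is small only if there are many more units than lists.
\item The constants and the convex programs are large. We report no experiments and make no claim of practical speed.
\end{itemize}

\cref{sec:main} gives the model, the policy and the theorems, and \cref{sec:summary} concludes. Appendices~\ref{sec:A}, \ref{sec:B} and~\ref{sec:C} prove the three theorems in turn.

\section{Forecast-Free Unit Commitment}
\label{sec:main}

\subsection{Mathematical Formulation}

Given an initial commitment $u_0$, a clairvoyant operator solves
\begin{subequations}\label{eq:UC}
\begin{align}
\min_{u,P}\;& \sum_{t=1}^T\Big[\sum_i u_{t,i}G_i(P_{t,i})+\Gamma_t(Q_t,\bar Q_t)+\sum_iK_i|u_{t,i}-u_{t-1,i}|\Big]\label{eq:obj}\\
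\text{s.t.}\;& u_{t,i}\in\{0,1\},\qquad P_{\min,i}\le P_{t,i}\le P_{\max,i},\\
& Q_{t,b}=\sum_{i\text{ at bus }b}u_{t,i}P_{t,i},\qquad \bar Q_{t,b}=\sum_{i\text{ at bus }b}u_{t,i}P_{\max,i},\label{eq:bus}\\
& u_{s,i}\ge u_{t,i}-u_{t-1,i}\quad\text{for } t\le s\le\min(t+L_i-1,T).\label{eq:minrun}
\end{align}
\end{subequations}
\cref{tab:symbols} lists the symbols. The first term of \cref{eq:obj} is production cost, and the last is the commitment change penalty of~\cite{regev}.

The system cost $\Gamma_t$ carries everything that is uncertain. It is closed, convex and nonincreasing in each argument. It may equal $+\infty$, but is finite when all units run at full output. For example, it can be the indicator of a demand constraint $\sum_bQ_{t,b}\ge D_t$, of an upward reserve requirement, or of DC power flow feasibility with spill.

\begin{table}[htbp]
\centering\small
\begin{tabularx}{\linewidth}{lX}
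\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$u_{t,i}$, $P_{t,i}$& Status of unit $i$ in period $t$, and its output if on\\
$Q_t$, $\bar Q_t$& Production and committed capacity, by bus\\
\midrule
$P_{\min,i}$, $P_{\max,i}$& Output limits, with $0\le P_{\min,i}\le P_{\max,i}$\\
$G_i$& Continuous, convex, nonnegative cost curve, such as $a_iP^2+b_iP+c_i$\\
$C_i$& Cost at minimum output, $G_i(P_{\min,i})$\\
$K_i$, $L_i$& Change penalty $K_i\ge0$ and minimum run time $L_i\ge1$\\
$k_i$& Any positive weight with $k_i\ge K_i+(L_i-1)C_i$\\
$d$, $T$& Numbers of priority lists and of periods\\
\bottomrule
\end{tabularx}
\caption{\label{tab:symbols}Variables (above the middle rule) and data (below it).}
\end{table}

A policy knows the fleet and $T$. It learns $\Gamma_t$ in period $t$ and then chooses $u_t$ and $P_t$. The sequence $\Gamma_1,\dots,\Gamma_T$ is arbitrary, but does not depend on the random choices of the policy. We write $\ALG$ for the policy's cost and $\OPT$ for the value of \cref{eq:UC}. The \emph{switching bill} of an optimal schedule $u^*$ is
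\[
B\doteq\sum_{t,i}k_i|u^*_{t,i}-u^*_{t-1,i}|.
\]
With positive penalties and no minimum run times we may take $k_i=K_i$. Then $B$ is exactly what $u^*$ pays for switching.

Unit $i$ \emph{dominates} unit $j$ if they share a bus and, for each feasible output $P$ of $j$, some feasible output $P'$ of $i$ satisfies
\begin{equation}\label{eq:dom}
P'/k_i\ge P/k_j,\qquad G_i(P')/k_i\le G_j(P)/k_j .
\end{equation}
A \emph{priority list} is a sequence of units in which each dominates all later ones. Identical units at one bus form a list. We assume that the fleet is partitioned into $d$ lists and that $u_0$ commits a prefix of each. The second condition can always be met by splitting each list in two.

Let $\bar k_g$ be the largest weight in list $g$. Our bounds involve
\[
\alpha\doteq\min\big\{d,\sqrt{d\ln 2T}\big\},\qquad
R\doteq\sum_{g=1}^d\bar k_g\Big(4+3T\max_{i\in g}\frac{C_i}{k_i}\Big).
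\]
For lists of identical units, $R$ is the cost of four switches and three permanently idling units per list. It does not change when the fleet is replicated.

\subsection{Algorithm Details}

We relax $u_i$ to $y_i\in[0,1]$ and keep track only of the committed weight of each list. For $z\in\R^d$, define
\begin{equation}\label{eq:f}
f_t(z)\doteq\min_{y,P}\Big\{\sum_iy_iG_i(P_i)+\Gamma_t(Q,\bar Q)\;:\;\sum_{i\in g}k_iy_i=z_g\ \text{ for all }g\Big\},
\end{equation}
where $P$ respects the output limits and $Q,\bar Q$ follow \cref{eq:bus} with $y$ in place of $u_t$. In the variables $y_i$ and $y_iP_i$, this is the perspective relaxation~\cite{fg}, a convex program over a compact set. Hence $f_t$ is closed and convex, and its domain is nonempty and bounded.

This leads to an instance of \emph{convex function chasing}. A norm $\|\cdot\|$ and a point $z_0$ are given. In period $t$, a policy sees $f_t$, picks $z_t$, and pays $f_t(z_t)+\|\Delta z_t\|$, where $\Delta z_t\doteq z_t-z_{t-1}$.

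Our policy draws $N\doteq\lceil dT\ln 7T\rceil$ independent vectors $Z_1,\dots,Z_N$ once, from the distribution in \cref{lem:noise}. Their dual norms are at most a number $\sigma$, and we set $\eta\doteq\sigma+5$. In period $t$ the policy replays the past $N$ times. It chooses paths $x^j_1,\dots,x^j_t$, all starting from $x^j_0=z_0$, that minimize
\begin{equation}\label{eq:replay}
\frac1N\sum_{j=1}^N\Big[\sum_{s=1}^t\big(f_s(x^j_s)+\eta\|\Delta x^j_s\|\big)-\ip{Z_j}{x^j_t}\Big]
+2\Big\|\frac1N\sum_{j=1}^Nx^j_t-z_{t-1}\Big\|.
\end{equation}
It then moves to $z_t\doteq\frac1N\sum_jx^j_t$.

Averaging the endpoints of perturbed optimal paths is the idea of Sellke's functional Steiner point~\cite{sellke}, and is related to following the perturbed leader~\cite{kv}. It is not enough here. For $f_t(z)=(-1)^tz/2$ on $[-1,1]$ and $z_0=0$, the optimum never moves, while the functional Steiner point alternates between $\pm1/4$ and loses $\Omega(T)$. Two features of \cref{eq:replay} remove this loss. The replays pay an inflated price $\eta$ for movement, and the last term makes their average reluctant to move.

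\cref{alg:main} adds the rounding step. The level $\zeta_g$ follows $z_{t,g}$ with some slack, so that small oscillations do not toggle a unit.

\begin{algorithm}[htbp]
\caption{Forecast-free relax-and-round UC}
\label{alg:main}
\begin{algorithmic}[1]
\State Take the norm $5\|\cdot\|_1$ and draw $Z_1,\dots,Z_N$
\State $z_{0,g}\gets\sum_{i\in g}k_iu_{0,i}$ and $\zeta_g\gets\bar k_g\lceil z_{0,g}/\bar k_g\rceil$ for each list $g$
\For{$t\gets1$ \textbf{to} $T$}
\State Observe $\Gamma_t$ and minimize \cref{eq:replay} to obtain $z_t$
\For{\textbf{each} list $g$}
\State While $\zeta_g<z_{t,g}$, increase $\zeta_g$ by $\bar k_g$
\State While $\zeta_g>z_{t,g}+2\bar k_g$, decrease $\zeta_g$ by $\bar k_g$
\State Select each unit whose predecessors have total weight below $\zeta_g$
\EndFor
\State Commit the selected units and any others required by \cref{eq:minrun}
\State Solve economic dispatch for the committed units
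\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Results}

All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{theorem}\label{thm:chase}
Let $f_1,\dots,f_T:\R^d\to\R\cup\{+\infty\}$ be closed convex functions with nonempty bounded domains, fixed in advance. Let $z^*$ minimize
\[
J(z)\doteq\sum_{t=1}^T\big(f_t(z_t)+\|\Delta z_t\|\big)
\]
over paths from $z_0$, and let $M\doteq\sum_t\|\Delta z^*_t\|$. For any norm, the policy defined by \cref{eq:replay} satisfies
\[
\E\,J(z)\le J(z^*)+O(d)\,M .
\]
If the norm is a multiple of $\ell_1$, then $O(d)$ can be replaced by $O(\alpha)$.
\end{theorem}

No sign, smoothness or Lipschitz condition is imposed on $f_t$. By convexity, the deterministic policy $\E z_t$ obeys the same bound. When $f_t\ge0$ we have $M\le J(z^*)$, so the theorem contains the $O(d)$ competitive ratio of~\cite{aggt,sellke}.

The factor $d$ cannot be improved for general norms, by a standard example. In $\ell_\infty$ with $z_0=0$, let request $t\le d$ fix coordinate $t$ of a point of $[-1,1]^d$ to a random sign. Then $J(z^*)=M=1$, and every policy pays at least $d$ in expectation.

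\begin{theorem}\label{thm:uc}
For \cref{eq:UC} with a fleet partitioned into $d$ priority lists, \cref{alg:main} produces a feasible schedule with
\[
\E\ALG\le\OPT+O(\alpha)\,(B+R),
\]
where $B$ is the switching bill of any optimal schedule.
\end{theorem}

Suppose that we replicate a fleet and scale its load, and that $\OPT$ grows in proportion. Then $R/\OPT\to0$, and the relative error is at most $O(\alpha)B/\OPT+o(1)$. For fixed $d$, the value of a perfect forecast thus vanishes linearly with the share of switching in the optimal cost, whatever the time resolution.

The number of lists can be small even when all units differ. Call a unit \emph{block-loaded} if $P_{\min,i}=P_{\max,i}>0$.

\begin{corollary}\label{cor:block}
Consider block-loaded units at one bus, with $L_i=1$ and $K_i>0$. Suppose that the ratios $K_i/P_{\max,i}$ lie within a factor $\kappa\ge1$ of each other. Let $B_K$ be the total change penalty of an optimal schedule. There are weights and a partition into $O(\log2\kappa)$ lists for which
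\[
\E\ALG\le\OPT+O(\log2\kappa)\,(B_K+R).
\]
If also all capacities are equal, all units are initially off, and $\Gamma_t$ only imposes a demand constraint, then a different rounding achieves this bound without $R$.
\end{corollary}

Finally, we consider a policy that knows the \emph{load-duration curve}, meaning the multiset $\{D_1,\dots,D_T\}$ without its order.

\begin{theorem}\label{thm:lower}
For every sufficiently large $d$ and every integer $W\ge0$, there are at most $d$ generator types with quadratic costs and $L_i=1$, a number $b>0$, and a random load sequence of length $T\le(W+1)d^{O(1)}$ with the following properties. Place $\nu$ copies of each type at one bus, with suitable fractions initially on, and multiply the load by $\nu$. For infinitely many $\nu$:
\begin{enumerate}
\item[(i)] Every realization has the same load-duration curve.
\item[(ii)] In every realization, every optimal schedule has $B\le\nu b$, with $k_i=K_i$.
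\item[(iii)] Every randomized policy that knows the law of the load, and sees the exact load $W$ periods ahead, has $\E[\ALG-\OPT]\ge\Omega\big(\sqrt{d/\log d}\big)\,\nu b$.
\end{enumerate}
\end{theorem}

On these instances $R$ is independent of $\nu$, and $\alpha=O(\sqrt{d\log d})$ if $W\le d$. So \cref{thm:uc,thm:lower} differ by a factor $O(\log d)$, although the first uses no forecast and the second grants the entire distribution.

\section{Conclusions and Further Work}
\label{sec:summary}

Within the model of \cref{eq:UC}, we have made precise the suggestion of~\cite{regev} that an exact load profile saves little. For a large fleet with $d$ priority lists, it saves at most about $\sqrt d$ switching bills, up to a logarithmic factor and the rounding term. This does not depend on knowing the load distribution. In the worst case, knowing the distribution hardly changes the factor.

Several questions remain. The fleets in \cref{thm:lower} are carefully tuned, and natural conditions beyond those of \cref{cor:block} may give much smaller factors. Removing $\log T$ from \cref{thm:chase} would imply an $O(\sqrt d)$ competitive ratio for convex body chasing in $\ell_1$. It would also be useful to avoid replaying the whole past, and to learn how much preview restores a similar guarantee under ramp limits.

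\begin{appendices}

\section{Regret and optimal movement}
\label{sec:A}

We first construct the perturbation. We need a bounded random vector whose small translates are all nearly dominated by one measure. This is a one-sided form of the requirement on bounded noise in differential privacy~\cite{dk}, and it has a short direct proof. Write $\mathbb B(r)\doteq\{v:\|v\|_*\le r\}$ for balls in the dual norm.

\begin{lemma}\label{lem:noise}
There are $\sigma\ge1$, a random vector $Z\in\mathbb B(\sigma)$ and a probability measure $\mu$ on $\mathbb B(\sigma+3)$ such that
\[
\E\,\varphi(w+Z)\le e^5\int\varphi\,d\mu+\frac1T
\]
for all $w\in\mathbb B(3)$ and all measurable $\varphi:\mathbb B(\sigma+3)\to[0,1]$. One can take $\sigma=3d$ for any norm, and $\sigma=O(\alpha)$ for multiples of $\ell_1$.
\end{lemma}

\begin{proof}
For a general norm, let $\sigma=3d$ and let $Z$ and $\mu$ be uniform on their balls. The ratio of the densities of $w+Z$ and $\mu$ is at most $(1+1/d)^d\le e$.

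For a multiple of $\ell_1$, rescale coordinates so that $\mathbb B(r)=[-r,r]^d$. Let $q\doteq\lceil\ln2T\rceil$. If $q>d$, then $\alpha=d$ and the first construction suffices. Otherwise put $\sigma\doteq30\sqrt{dq}\ge30q$ and $s\doteq\sigma+3$. Let $Z$ and $\mu$ have independent coordinates, with respective densities
\[
\frac{15}{16\sigma^5}(\sigma^2-x^2)_+^2\qquad\text{and}\qquad\frac{15}{16s^5}(s^2-x^2)_+^2 .
\]

Fix a coordinate $i$, and let $\mu_1$ be the marginal of $\mu$. On $(-s,s)$ define
\[
U(x)\doteq(\sigma-x+w_i)_+(\sigma+x-w_i)_+,\qquad V(x)\doteq(s-x)(s+x).
\]
Each factor of $U$ is smaller than the matching factor of $V$ by an amount in $[0,6]$. Hence $0\le V-U\le12s$. The density of $w_i+Z_i$ with respect to $\mu_1$ is $\rho_i=\gamma(U/V)^2\in[0,\gamma]$, where $\gamma\doteq(s/\sigma)^5$. Since $\rho_i$ has mean $1$ under $\mu_1$,
\[
\int(\rho_i-1)^2d\mu_1\le\int(\gamma-\rho_i)^2d\mu_1\le4\gamma^2\int\Big(\frac{12s}{V}\Big)^2d\mu_1=\frac{1080\gamma^2}{s^2}.
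\]
By Taylor's theorem, $\rho^{q+1}\le1+(q+1)(\rho-1)+q^2\gamma^{q-1}(\rho-1)^2$ on $[0,\gamma]$. Also $\gamma^{q+1}\le\exp(15(q+1)/\sigma)\le e$. Therefore
\[
\E\,\rho_i(w_i+Z_i)^q=\int\rho_i^{q+1}d\mu_1\le1+\frac{1080\,e\,q^2}{\sigma^2}\le e^{4q/d}.
\]
The joint density ratio $\prod_i\rho_i$, evaluated at $w+Z$, thus has $q$th moment at most $e^{4q}$. By Markov's inequality it exceeds $e^5$ with probability at most $e^{-q}\le1/T$. Splitting the expectation on this event proves the claim.
\end{proof}

The proof of \cref{thm:chase} subtracts from each $f_t$ an affine function given by the dual solution of the offline problem. What remains is nonnegative and vanishes along the optimal path. The policy does not know these affine functions. However, they only translate its perturbations by a bounded amount, and \cref{lem:noise} makes such translations harmless.

\begin{proof}[Proof of \cref{thm:chase}]
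Translate so that $z_0=0$. All minima over paths below are attained, because the $f_t$ are closed and have bounded domains.

\emph{Step 1: the offline dual solution.} The movement term of $J$ is finite everywhere, so the sum and chain rules for subgradients apply at $z^*$~\cite[Theorems 23.8 and 23.9]{rock}. They give $p_1,\dots,p_T\in\mathbb B(1)$ such that, with $p_{T+1}\doteq0$,
\[
\ip{p_t}{\Delta z^*_t}=\|\Delta z^*_t\|,\qquad p_{t+1}-p_t\in\partial f_t(z^*_t).
\]
Define the convex function
\[
h_t(x)\doteq f_t(x)-f_t(z^*_t)-\ip{p_{t+1}-p_t}{x-z^*_t}.
\]
Then $h_t\ge0$ and $h_t(z^*_t)=0$. Summation by parts shows that, for every path with $x_0=0$,
\begin{equation}\label{eq:parts}
\sum_{s\le t}f_s(x_s)=\beta_t+\sum_{s\le t}\big(h_s(x_s)-\ip{p_s}{\Delta x_s}\big)+\ip{p_{t+1}}{x_t},
\end{equation}
where $\beta_t$ does not depend on the path. Taking $t=T$ and $x=z^*$ gives $J(z^*)=\beta_T$. Taking $x=z$ then gives
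\begin{equation}\label{eq:regret}
J(z)-J(z^*)\le\sum_th_t(z_t)+2\sum_t\|\Delta z_t\|.
\end{equation}

\emph{Step 2: a monotone value function.} Let $\Psi_0\doteq0$ and, for $v\in\R^d$,
\[
\Psi_t(v)\doteq\min_{x_1,\dots,x_t}\Big\{\sum_{s\le t}\big(h_s(x_s)+\eta\|\Delta x_s\|-\ip{p_s}{\Delta x_s}\big)-\ip v{x_t}\Big\}.
\]
This function is finite and concave. Put $\delta_t\doteq\Psi_t-\Psi_{t-1}$. Suppose that $v\in\mathbb B(\eta-1)$ and that $x$ attains $\Psi_t(v)$. Dropping its last point gives a candidate for $\Psi_{t-1}(v)$, so
\begin{equation}\label{eq:mono}
\delta_t(v)\ge h_t(x_t)+\eta\|\Delta x_t\|-\ip{p_t+v}{\Delta x_t}\ge h_t(x_t)\ge0.
\end{equation}
The path $z^*$ is a candidate for $\Psi_T(v)$, and $\|z^*_T\|\le M$. Hence
\begin{equation}\label{eq:total}
\sum_t\delta_t(v)=\Psi_T(v)\le A\doteq2\eta M\qquad\text{for all }v\in\mathbb B(\eta-1).
\end{equation}

\emph{Step 3: the cost of the policy.} Write $\bar\Psi_t(w)\doteq\frac1N\sum_j\Psi_t(w+Z_j)$, and define $\bar\delta_t$ in the same way. Apply the subgradient rules to the last term of \cref{eq:replay}. They give $\theta_t\in\mathbb B(2)$ with $\ip{\theta_t}{z_{t-1}-z_t}=2\|\Delta z_t\|$, such that each replay $x^j$ minimizes
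\[
\sum_{s\le t}\big(f_s(x_s)+\eta\|\Delta x_s\|\big)-\ip{\theta_t+Z_j}{x_t}.
\]
Let $w_t\doteq\theta_t-p_{t+1}$. By \cref{eq:parts}, $x^j$ attains $\Psi_t(w_t+Z_j)$. Moreover,
\begin{equation}\label{eq:w}
w_t\in\mathbb B(3),\qquad\ip{w_t}{z_{t-1}-z_t}\ge\|\Delta z_t\|.
\end{equation}
Since $w_t+Z_j\in\mathbb B(\eta-1)$, convexity of $h_t$ and \cref{eq:mono} give
\begin{equation}\label{eq:service}
h_t(z_t)\le\frac1N\sum_jh_t(x^j_t)\le\bar\delta_t(w_t).
\end{equation}

To bound the movement, we use the potential
\[
\Lambda_t\doteq\sup_{w\in\R^d}\big\{\bar\Psi_t(w)+\ip w{z_t}\big\}.
\]
Each $x^j$ is a candidate for $\Psi_t(w+Z_j)$. Averaging gives $\bar\Psi_t(w)\le\bar\Psi_t(w_t)-\ip{w-w_t}{z_t}$, so for $t\ge1$ the supremum is attained at $w_t$. Using \cref{eq:w},
\begin{align*}
\Lambda_t&=\bar\Psi_{t-1}(w_t)+\ip{w_t}{z_{t-1}}+\bar\delta_t(w_t)-\ip{w_t}{z_{t-1}-z_t}\\
&\le\Lambda_{t-1}+\bar\delta_t(w_t)-\|\Delta z_t\|.
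\end{align*}
We have $\Lambda_0=0$ and $\Lambda_T\ge\bar\Psi_T(0)\ge0$. Summing over $t$ gives $\sum_t\|\Delta z_t\|\le\sum_t\bar\delta_t(w_t)$. With \cref{eq:regret,eq:service}, we conclude that for every draw of the perturbations
\begin{equation}\label{eq:sup}
J(z)-J(z^*)\le3\sum_t\sup_{w\in\mathbb B(3)}\bar\delta_t(w).
\end{equation}

\emph{Step 4: taking expectations.} If $A=0$, the right side of \cref{eq:sup} is zero, so assume $A>0$. On $\mathbb B(\sigma+4)$, each $\Psi_t$ is concave with values in $[0,A]$. It is therefore $A$-Lipschitz on $\mathbb B(\sigma+3)$, and $\bar\delta_t$ is $2A$-Lipschitz on $\mathbb B(3)$. By the usual volume argument, $\mathbb B(3)$ contains a $(1/T)$-net $\mathcal N$ with at most $(7T)^d$ points.

Since $e^X\le1+2X$ on $[0,1]$, independence gives, for each $w\in\mathcal N$,
\[
\E\exp\big(N\bar\delta_t(w)/A\big)\le\exp\big(2N\,\E\,\delta_t(w+Z)/A\big).
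\]
Sum over the net and apply Jensen's inequality. Then apply \cref{lem:noise} to $\delta_t/A$. This yields
\begin{align*}
\E\sup_{w\in\mathbb B(3)}\bar\delta_t(w)
&\le2\max_{w\in\mathcal N}\E\,\delta_t(w+Z)+\frac{Ad\ln7T}{N}+\frac{2A}T\\
&\le2e^5\int\delta_t\,d\mu+\frac{5A}T .
\end{align*}
The measure $\mu$ does not depend on $t$, so \cref{eq:total} bounds the sum of these integrals by $A$. Therefore $\E J(z)-J(z^*)\le6(2e^5+5)(\sigma+5)M$, and \cref{lem:noise} supplies the two values of $\sigma$.
\end{proof}

\section{Rounding}
\label{sec:B}

Write $\Mov(z)\doteq\sum_t\|\Delta z_t\|_1$.

\begin{lemma}\label{lem:round}
Let $z$ be any path from $z_0$ with every $f_t(z_t)$ finite. Lines 5--11 of \cref{alg:main} turn it into a feasible schedule of cost at most $\sum_tf_t(z_t)+2\Mov(z)+R$.
\end{lemma}

\begin{proof}
We first show that \cref{eq:f} has a minimizer that fills each list in order. Let $i$ be the first unit of a list with $y_i<1$, and let $j$ be the last with $y_j>0$. If $i$ comes before $j$, lower $y_j$ by $\tau/k_j$ and raise $y_i$ by $\tau/k_i$, with $\tau$ as large as possible.

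Run the added share of $i$ at the output $P'$ that \cref{eq:dom} assigns to $P_j$. Then average it with the existing share, which by convexity does not raise its cost. Production at the bus does not fall, and production cost does not rise. Committed capacity does not fall either, by \cref{eq:dom} with $P=P_{\max,j}$. Each exchange fills $i$ or empties $j$, so the process ends. Let $y$ be the resulting minimizer.

\emph{Running cost.} Fix a list and drop the index $g$. We have $z_t\le\zeta\le z_t+2\bar k$. The selected units therefore include all those with $y_i>0$, and have total weight at most $z_t+3\bar k$. Run each of them at $y_iP_i+(1-y_i)P_{\min,i}$. This output is at least $y_iP_i$ and costs at most $y_iG_i(P_i)+(1-y_i)C_i$. Thus $\Gamma_t$ does not rise, and production cost rises by at most $3\bar k\max_iC_i/k_i$ per period.

\emph{Switching cost.} The quantity $|\zeta-z_t-\bar k|$ starts at no more than $\bar k$. A move of $z$ raises it by at most $|\Delta z_t|$, and every step of $\zeta$ lowers it by exactly $\bar k$. So $\zeta$ travels at most $\sum_t|\Delta z_t|+\bar k$ in total. One step of $\zeta$ changes the selection by units of total weight at most $2\bar k$. The initial rounding of $z_0$ does the same. The weighted number of selection changes is therefore at most $2\sum_t|\Delta z_t|+4\bar k$.

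\emph{Minimum run times.} Line 10 only prolongs or merges runs, so it does not increase the number of switches. It adds at most $L_i-1$ periods each time unit $i$ becomes selected. Running at $P_{\min,i}$ in these periods costs $C_i$ each and does not raise $\Gamma_t$. Since $k_i\ge K_i+(L_i-1)C_i$, the weighted selection changes cover both this cost and the penalties.

Summing over the lists proves the bound, because economic dispatch does at least as well as the outputs we chose.
\end{proof}

\begin{proof}[Proof of \cref{thm:uc}]
Let $V(c)\doteq\min_z\{\sum_tf_t(z_t)+c\Mov(z)\}$. We use \cref{lem:round} only with $4\Mov(z)$ in place of $2\Mov(z)$. Rounding a path that attains $V(4)$ shows that $\OPT\le V(4)+R$.

An optimal schedule defines the path $z_{t,g}=\sum_{i\in g}k_iu^*_{t,i}$. This path has $\sum_tf_t(z_t)\le\OPT$ and $\Mov(z)\le B$. Hence $V(5)\le\OPT+5B$.

Let $z^*$ attain $V(5)$. It is a candidate for $V(4)$, so
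\[
\Mov(z^*)\le V(5)-V(4)\le5B+R .
\]
Now \cref{lem:round} and \cref{thm:chase}, with the norm $5\|\cdot\|_1$, give
\[
\E\ALG\le V(5)+O(\alpha)\Mov(z^*)+R\le\OPT+O(\alpha)(B+R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{cor:block}]
Choose $k_i\in[K_i,2K_i)$ so that $k_i/P_{\max,i}$ is a power of two. Units with the same power, sorted by production cost per unit of output, form a priority list. After splitting by initial status there are $O(\log2\kappa)$ lists. Since $B\le2B_K$ and $\alpha\le d$, the first claim follows from \cref{thm:uc}.

For the second claim, scale the capacities to $1$ and round the demands up to integers. This changes no integer schedule's feasibility. No splitting is needed, so the lists have distinct weights $\bar k_1<\dots<\bar k_d$, all powers of two. Put $n_{t,g}\doteq z_{t,g}/\bar k_g$ and $S_{t,g}\doteq\sum_{g'\ge g}n_{t,g'}$.

We use systematic sampling. Draw $\theta$ uniformly from $[0,1)$ once, and commit the first $\lfloor S_{t,g}+\theta\rfloor-\lfloor S_{t,g+1}+\theta\rfloor$ units of list $g$. This number is $\lfloor n_{t,g}\rfloor$ or $\lceil n_{t,g}\rceil$ and has mean $n_{t,g}$. So the expected running cost is $f_t(z_t)$. The total number committed is $\lfloor S_{t,1}+\theta\rfloor$, which meets the demand. The expected penalty in period $t$ is at most
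\[
\sum_g2\bar k_g\sum_{g'\ge g}|\Delta n_{t,g'}|\le4\|\Delta z_t\|_1 .
\]
The proof of \cref{thm:uc} now applies with $R=0$.
\end{proof}

\section{The lower bound}
\label{sec:C}

Random constraints on the rows of a Hadamard matrix are hard to chase in $\ell_1$, as in Bubeck et al.~\cite{bklls}. We must impose such constraints through a single scalar load. To do so, we build a fleet whose supply curve computes the fast Hadamard transform.

Let $m=2^r$ be the largest power of two with $2(r+3)m+2\le d$. Then $m=\Theta(d/\log d)$. Let $H_{a,a'}\doteq(-1)^{a\cdot a'}$ for $a,a'\in\{0,1\}^r$, and let $|a|$ be the number of ones in $a$. We write $\mathrm{poly}$ for any positive quantity bounded by $m^{O(1)}$.

A \emph{sloped type} $i$ begins at a price $b_i$ and ends at a price $e_i>b_i$. Its output range is $[0,e_i-b_i]$ and its cost is $G_i(P)=P^2/2+b_iP+c_i$. At price $\lambda$, its most profitable output is
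\[
q_i(\lambda)=(\lambda-b_i)_+-(\lambda-e_i)_+ .
\]

Call the price intervals $[1,2],[3,4],\dots$ \emph{cells}. In increasing order of price, we use $r$ layers of $m/2$ cells each, followed by $m$ reading cells. Let $\Pi\doteq(r+2)m+1$ be the first integer beyond them. The sloped types are as follows.
\begin{itemize}
\item There is a type $(l,a)$ for each $0\le l\le r$ and $a\in\{0,1\}^r$. The types $(0,a)$ begin at price $0$.
\item Layer $l$ has one cell for each pair of strings that differ only in bit $l$. For $a$ in the pair, type $(l-1,a)$ ends in this cell, at offset $2/3$ if $a_l=0$ and at offset $0$ if $a_l=1$. Type $(l,a)$ begins in it, at offset $1/2$ if $a_l=0$ and at offset $1$ if $a_l=1$.
\item Type $(r,a)$ ends at the midpoint $\lambda_a$ of its own reading cell. Two further types begin at the two endpoints of that cell and end at $\Pi$.
\item One last type begins at $0$ and ends at $\Pi$.
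\end{itemize}
This gives $(r+3)m+1$ sloped types. Let $y_i$ be the fraction of the copies of type $i$ that are on. Put
\[
x_i\doteq y_i-\tfrac12,\qquad\phi(\lambda)\doteq\sum_ix_iq_i(\lambda),\qquad s\doteq\tfrac12\,3^{-r},
\]
\[
z_a\doteq3^{|a|}x_{(0,a)}/s,\qquad\omega_a\doteq\tfrac14\,s\,2^{r-|a|}3^{-r}.
\]
Note that $1/\omega_a\le\mathrm{poly}$.

\begin{lemma}\label{lem:fft}
(a) If $|\phi|\le\delta$ at the prices $1,\dots,\Pi$, then $|\phi(\lambda_a)-\omega_a(Hz)_a|\le\mathrm{poly}\cdot\delta$ for all $a$.

(b) Every rational $z\in[-1,1]^m$ arises from a rational $x$ with $\|x\|_\infty\le1/2$ for which $\phi$ vanishes at $1,\dots,\Pi$.
\end{lemma}

\begin{proof}
The function $\phi$ is piecewise linear and vanishes for $\lambda\le0$. Its slope jumps by $x_i$ at $b_i$ and by $-x_i$ at $e_i$. It is affine on each gap $[0,1],[2,3],\dots,[\Pi-1,\Pi]$. So it vanishes at $1,\dots,\Pi$ exactly when the jumps at $0$ sum to zero and, in every cell, the jumps have zero sum and zero first moment.

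In a layer cell, let $\xi_0,\xi_1$ be the $x$-values of the types that end there, indexed by bit $l$. Let $\xi'_0,\xi'_1$ be those of the types that begin there. The two conditions are $\xi'_0+\xi'_1=\xi_0+\xi_1$ and $\frac12\xi'_0+\xi'_1=\frac23\xi_0$. Equivalently,
\[
\xi'=\begin{pmatrix}2/3&2\\1/3&-1\end{pmatrix}\xi
=\begin{pmatrix}2&0\\0&1\end{pmatrix}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\begin{pmatrix}1/3&0\\0&1\end{pmatrix}\xi .
\]
The $r$ layers apply the $r$th tensor power of this matrix. Hence $x_{(r,a)}=4\omega_a(Hz)_a$. In a reading cell, the conditions give both further types the value $x_{(r,a)}/2$. Therefore $\phi(\lambda_a)=x_{(r,a)}/4=\omega_a(Hz)_a$.

For (a), the values and slopes of $\phi$ on the gaps are $O(\delta)$. So each cell's conditions hold up to $O(\delta)$. Each of the $r=\log_2m$ layers multiplies the accumulated error by at most $3$ and adds $O(\delta)$.

For (b), define $x$ by the exact conditions. We have $|x_{(0,a)}|\le s$, and each layer multiplies the largest absolute value by at most $3$. The last type has value $-\sum_ax_{(0,a)}$. All values are thus at most $3^rs=1/2$ in absolute value.
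\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
\emph{Step 1: the rest of the fleet.} Let $\mathcal P$ consist of the prices $1,\dots,\Pi$ and the $m$ midpoints $\lambda_a$. For a sloped type, let $\pi_i(\lambda)\doteq\max_P\{\lambda P-G_i(P)\}$. Choose $c_i\ge0$ so that
\begin{equation}\label{eq:even}
\sum_{\lambda\in\mathcal P}\pi_i(\lambda)=0 .
\end{equation}
For each $\lambda\in\mathcal P$, add a \emph{flat type} with cost $\lambda P$ on $[0,F]$, where $F\doteq\sum_i(e_i-b_i)$. There are now $2(r+3)m+2\le d$ types. Initially all flat units and half the copies of each sloped type are on.

Let $K_0\doteq1+4\max_i\sum_{\lambda\in\mathcal P}|\pi_i(\lambda)|$ and $K_*\doteq dK_0$. Both are $\mathrm{poly}$. Type $(0,a)$ has change penalty $K_*3^{|a|}/s$, and every other type has penalty $K_0$. From here on, all costs, loads and total outputs are divided by $\nu$. Changing $z$ then costs at least $K_*\|\Delta z\|_1$.

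\emph{Step 2: loads as constraints.} Each period will have a load $D$ and a reference price $\lambda\in\mathcal P$. Let $P_i$ be the total output of sloped type $i$, let $P_{\lambda'}$ be that of flat type $\lambda'$, and let $e\ge0$ be the surplus over $D$. Define $\ell$ by writing the running cost of the period as
\begin{equation}\label{eq:loss}
\lambda D-F\sum_{\lambda'\in\mathcal P}(\lambda-\lambda')_+-\sum_iy_i\pi_i(\lambda)+\ell .
\end{equation}
Strong convexity gives $G_i(P)\ge\lambda P-\pi_i(\lambda)+\frac12(P-q_i(\lambda))^2$. The prices in $\mathcal P$ are at least $1$ and at least $1/2$ apart. Averaging over the copies, we obtain
\[
\ell\ge e+\frac12\sum_{\lambda'\ne\lambda}\big|P_{\lambda'}-F\,\mathbf 1_{\lambda'<\lambda}\big|+\frac12\sum_i\big(P_i-y_iq_i(\lambda)\big)^2\ge0 .
\]
Define the base load $D^\circ(\lambda)\doteq F\,|\{\lambda'\in\mathcal P:\lambda'<\lambda\}|+\frac12\sum_iq_i(\lambda)$. Total output equals $D+e$, and the flat type $\lambda$ produces between $0$ and $F$. Hence
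\begin{equation}\label{eq:dist}
\operatorname{dist}\big(D-D^\circ(\lambda)-\phi(\lambda),\,[0,F]\big)\le2\ell+\sqrt{2d\ell}.
\end{equation}
Conversely, suppose that this distance is zero and all flat units are on. Then $\ell=0$ is achieved by running each committed unit at its most profitable output, with flat type $\lambda$ supplying the remainder.

Consider two periods with reference price $\lambda$ and loads $D^\circ(\lambda)+\tau$ and $D^\circ(\lambda)+\tau+F$. For a fixed commitment, both distances vanish exactly when $\phi(\lambda)=\tau$. We say that this pair \emph{pins} $\phi(\lambda)$ at $\tau$. Two periods with load $D^\circ(\lambda)+F/2$ leave $\phi(\lambda)$ \emph{free}, because $|\phi|\le F/2$ always holds.

\emph{Step 3: the load sequence.} A \emph{cycle} has one such pair of periods for each $\lambda\in\mathcal P$. Every cycle pins $\phi$ at $0$ at the prices $1,\dots,\Pi$. A neutral cycle leaves all midpoints free.

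A \emph{stage} for a string $a$ and a sign $\epsilon$ consists of $W$ neutral cycles followed by $n_c$ active cycles. An active cycle pins $\phi(\lambda_a)$ at $\epsilon\omega_a$ and leaves the other midpoints free. The number $n_c=\mathrm{poly}$ is fixed in Step 5.

Draw independent uniform signs $\epsilon_a$. The load consists of the $m$ stages $(a,\epsilon_a)$ in a fixed order, followed by the $m$ stages $(a,-\epsilon_a)$. Each string appears once with each sign, which proves (i). The length is $T=4m(W+n_c)|\mathcal P|\le(W+1)d^{O(1)}$.

Let $\beta$ be the sum over all periods of the first two terms of \cref{eq:loss}. It does not depend on the schedule. By \cref{eq:even}, the third term sums to zero over a cycle in which $y$ is constant. In any cycle, by the choice of $K_0$, its sum is at most half the penalties paid there in absolute value. So a schedule with total change penalty $S$ satisfies
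\begin{equation}\label{eq:sandwich}
\tfrac12S+\sum_t\ell_t\;\le\;\text{cost}-\beta\;\le\;\tfrac32S+\sum_t\ell_t .
\end{equation}

\emph{Step 4: the clairvoyant cost.} Let $z=H\epsilon/m$. Then $Hz=\epsilon$, $\|z\|_2=1$ and $\|z\|_1\le\sqrt m$. Take $x$ from \cref{lem:fft}(b). Use $x$ in the first $m$ stages and $-x$ in the others. This is an integer schedule for every $\epsilon$ whenever $\nu$ is a multiple of a fixed integer.

By \cref{lem:fft}(a) with $\delta=0$, the schedule meets every pin. So it can serve each load exactly, with $\ell_t=0$. In particular, the loads are nonnegative and feasible. Its penalties total at most
\[
3\big(K_*\sqrt m+dK_0/2\big)\le6K_*\sqrt m .
\]
By \cref{eq:sandwich}, $\OPT-\beta\le9K_*\sqrt m$. By \cref{eq:sandwich} again, every optimal schedule has $S\le b\doteq18K_*\sqrt m$. This proves (ii).

\emph{Step 5: the cost of a policy.} Consider one of the first $m$ stages, with string $a$. Just before it begins, the policy's preview reaches only neutral cycles of this stage. Its commitment is then independent of $\epsilon_a$, so $\epsilon_a(Hz)_a\le0$ with probability at least $1/2$. We claim that in this event the stage contributes at least $K_*/4$ to the left side of \cref{eq:sandwich}.

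Suppose not. Then some active cycle contributes less than $K_*/(4n_c)$. In that cycle each $\ell_t$ is below $K_*/(4n_c)$. Since every $K_i\ge1$, the vector $y$ varies there by less than $K_*/(2n_c)$ in $\ell_1$. By \cref{eq:dist}, the commitment in the cycle's first period meets all the cycle's pins up to $\mathrm{poly}\cdot n_c^{-1/2}$.

Choose $n_c$ to be a sufficiently large fixed power of $m$. Then \cref{lem:fft}(a) gives $\epsilon_a(Hz)_a\ge1/2$ in that period. The entries of $H$ are $\pm1$, so $z$ has moved at least $1/2$ in $\ell_1$ during the stage. This costs at least $K_*/2$ in penalties and contributes at least $K_*/4$, a contradiction.

Summing over the first $m$ stages gives $\E[\ALG-\beta]\ge mK_*/8$. For large $m$,
\[
\E[\ALG-\OPT]\ge\frac{mK_*}8-9K_*\sqrt m\ge\frac{mK_*}{16}=\frac{\sqrt m}{288}\,b .
\]
Multiplying by $\nu$ and recalling that $m=\Theta(d/\log d)$ proves (iii).
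\end{proof}

\end{appendices}

\end{document}
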